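# Exact consistency conditions for prediction from right censored data with unbounded survival times

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ take values in $[0,1]^d$ and let $Y\ge0$ be square integrable. Let $Y$ be censored by a variable $C$ which is independent of $(X,Y)$ and has a continuous survival function $G$ with $G(Y)>0$ a.s. Kohler, Máthé and Pintér studied Kaplan–Meier weighted regression estimates, truncated at the largest observation. They proved consistency when $Y$ is bounded and $G$ is positive at the upper endpoint of $Y$.

We fix arbitrary such distributions of $Y$ and $C$, and smoothing parameters which obey the usual conditions. We give a necessary and sufficient condition for the $L_2$ error to tend to zero in probability, whatever the joint distribution of $(X,Y)$. This is done for nearest neighbor estimates (without ties), for least squares estimates (in the worst case over classes of given VC dimension) and for smoothing splines of order at least two. The three conditions hold for every bounded $Y$. For every unbounded $Y$, however light its tail, and every deterministic choice of the parameters, some censoring distribution violates all three. Truncation at a suitable data-dependent level restores consistency.

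*AMS classification:* Primary 62G08; secondary 62G20, 62N02.

*Key words and phrases:* censored data, universal consistency, lower bounds, nearest neighbor estimates, least squares estimates, smoothing splines.

## 1 Introduction

Let $Y\ge0$ be a survival time and $X$ a covariate with distribution $\mu$. The excess mean squared error of a predictor $f(X)$ is
$$\|f-m\|^2=\int|f-m|^2\,d\mu,\qquad m(x)=\mathbf E\{Y|X=x\}.$$
Under right censoring, $m$ must be estimated from $n$ independent copies $(X_i,Z_i,\delta_i)$ of $X$, $Z=\min\{Y,C\}$ and $\delta=I_{[Y\le C]}$. We call estimates $m_n$ *consistent* if $\|m_n-m\|\to0$ in probability. Our negative results therefore also exclude convergence almost surely and in mean.

For complete data, Stone (1977) obtained consistency under the sole condition $\mathbf EY^2<\infty$. For censored data, Carbonez, Györfi and van der Meulen (1995) treated partitioning estimates. Kohler, Máthé and Pintér (2002), cited below as KMP, proved strong consistency of local averaging, least squares and smoothing spline estimates; see also Györfi et al. (2002, Chapter 26). These results need $Y$ to be bounded and the inverse censoring probabilities to be bounded. Later work on weighted risk minimization (Goldberg and Kosorok 2017; Ausset, Clémençon and Portier 2022) allows $C$ to depend on $X$, but also keeps the weights bounded.

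For a fixed integrand, the strong law for Kaplan–Meier integrals needs neither restriction (Stute and Wang 1993; Stute 1993). One might therefore expect the theorems of KMP to extend to all identifiable models with a sufficiently light tail of $Y$. We show that they do not, and we determine how far they do extend.

For each pair of marginal distributions of $Y$ and $C$, Theorems 1–3 give an exact criterion for nearest neighbor estimates, for least squares over classes of given VC dimension, and for splines of order $k\ge2$. Boundedness of the weights turns out to be superfluous for convergence in probability. Boundedness of $Y$ cannot be replaced by any tail condition. The criteria are explicit. If $Y$ and $C$ are both standard exponential, for example, the $k_n$-nearest neighbor estimate with $k_n=o(n)$ needs exactly $k_n/(\log\log n)^3\to\infty$.

The closest lower bounds we know of concern complete data. Rakhlin and Zhai (2019) and Haas et al. (2023) prove inconsistency of kernel methods that interpolate or overfit. Our splines are regularized beyond that range, and there truncated estimates behave well for bounded responses (cf. Steinwart, Hush and Scovel 2009). Vaškevičius and Zhivotovskiy (2023) use rare covariate values of high leverage against constrained linear least squares, with distributions that depend on $n$. Our spline construction uses a related effect, but gives one distribution that fails along infinitely many sample sizes.

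Section 2 defines the estimates and Section 3 introduces the quantities in the criteria. The results are stated in Section 4 and proved in Section 5. The appendix lists the known results that we use.

## 2 The estimates

Put $F(t)=\mathbf P\{Y>t\}$, $G(t)=\mathbf P\{C>t\}$ and $T_F=\sup\{t:F(t)>0\}\le\infty$. The value $C=\infty$ is allowed. Throughout, $Y$ is not a.s. constant, $C$ is independent of $(X,Y)$, and
$$\mathbf EY^2<\infty,\qquad G\text{ is continuous},\qquad G(Y)>0\ \text{ a.s.}\tag{1}$$
The last condition says that the values taken by $Y$ can be observed. Let $\mathcal P$ be the set of all distributions of $(X,Y)$ with $X\in[0,1]^d$ and with the given $F$.

Let $G_n$ be the Kaplan–Meier estimate of $G$, and put
$$w_i=\frac{\delta_i}{nG_n(Z_i-)},\qquad w_i^0=\frac{\delta_i}{nG(Z_i)},\qquad R_n(f)=\sum_{i=1}^nw_i|f(X_i)-Z_i|^2 .$$
Almost surely the $w_i$ are the weights of KMP. Such weighting goes back to Koul, Susarla and Van Ryzin (1981).

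The *local averaging estimate* is $\tilde m_{n,1}(x)=\sum_iW_{n,i}(x)\,nw_iZ_i$. For the nearest neighbor estimate, $W_{n,i}(x)$ is $1/k_n$ if $X_i$ is one of the $k_n$ points closest to $x$, and zero otherwise. We also consider Nadaraya–Watson weights with bandwidth $h_n$, and partitioning weights for cubes of side $h_n$. In these two cases we put $k_n=nh_n^d$. The kernel $K$ is regular: for some $b>0$ and $0<r\le1$ we have $K(x)\ge bI_{[|x|\le r]}$, and $K^*(x)=\sup_{|u-x|\le r}K(u)$ is integrable.

The *least squares estimate* $\tilde m_{n,2}$ minimizes $R_n$ over a class $\mathcal F_n$. We call $(\mathcal F_n)$ *admissible for $(V_n)$* if the subgraphs $\{(x,t):t\le f(x)\}$, $f\in\mathcal F_n$, have VC dimension at most $V_n$, and
$$\inf_{f\in\mathcal F_n}\sup_{[0,1]^d}|f-g|\to0\quad\text{for every continuous }g\text{ with }0\le g\le T_F.\tag{2}$$

The *smoothing spline* $\tilde m_{n,3}$ of order $k>d/2$ minimizes $R_n(f)+\lambda_nJ(f)$, where
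$$J(f)=\sum_{|\alpha|=k}\frac{k!}{\alpha!}\int_{\mathbb R^d}|\partial^\alpha f|^2dx .$$
We write $\gamma=d/(2k)<1$. As usual, minimizers are assumed to exist, and minimizers and suprema to be measurable.

The parameters are deterministic and always satisfy
$$k_n\to\infty,\ \frac{k_n}n\to0;\qquad V_n\to\infty,\ \frac{V_n}n\to0;\qquad\lambda_n\to0,\ n\lambda_n^\gamma\to\infty.\tag{3}$$
The last condition is weaker than the condition $n\lambda_n\to\infty$ of KMP.

Write $[y]_B=\min\{\max\{y,0\},B\}$ and $T_n=\max_iZ_i$. The final estimates are
$$m_{n,j}=[\tilde m_{n,j}]_{\tau_n}\qquad(j=1,2,3).$$
KMP take $\tau_n=T_n$. We allow any function $\tau_n$ of $(Z_i,\delta_i)_{i\le n}$ such that $0\le\tau_n\le T_n$ and $\tau_n\to T_F$ in probability.

## 3 Basic ideas

### 3.1 The mass that censoring can hide

Let $q(u)=\inf\{t\ge0:F(t)\le u\}$. After enlarging the probability space we have $Y=q(U)$, where $U$ is uniform on $(0,1)$ and $C$ is independent of $(X,U)$. The function $\pi(u)=G(q(u))$ is positive and nondecreasing. Put
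$$\varphi(u)=\int_0^u\pi(s)\,ds=\mathbf P\{U\le u,\ \delta=1\}.$$
Let $\psi$ be the inverse of $\varphi$, with $\psi(x)=1$ for $x\ge\varphi(1)$. Thus $\psi(x)$ is the largest mass that a region of the covariate space can have if it produces uncensored observations with probability at most $x$.

The function $\psi$ is continuous and concave, and $\psi(0)=0$. We have
$$\psi(cx)\le c\,\psi(x)\quad(c\ge1),\qquad\psi(x)\le F(t)+x/G(t).\tag{4}$$
The second inequality holds because $\pi(u)\ge G(t)$ for $u\ge F(t)$. We also need $\Psi(v)=\int_0^1\psi(v/s)\,ds$. It satisfies the first inequality in (4), it tends to $0$ as $v\to0$, and
$$\psi(v)\le\Psi(v)\le\sum_{l\ge0}2^{-l}\psi(2^lv)\le2\Psi(v).\tag{5}$$

### 3.2 Three error terms

Define
$$\rho_{n,1}(t)=\mathbf E\min\Big\{k_nt^2G(Y),\ \frac{Y^2}{k_nG(Y)}\Big\},\qquad\rho_{n,2}(t)=t^2\,\Psi(V_n/n),$$
$$\rho_{n,3}(\epsilon,t)=\sup_{N\ge1}\ \psi(N/n)\min\Big\{t^2,\ \frac{\epsilon}{\lambda_nN^{1/\gamma}}\Big\}.$$
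All three are nondecreasing in $t$. Informally, they measure the following effects for an estimate truncated at $t$.

- One heavily weighted observation raises a local average on a set of mass about $k_n/n$.
- A class of dimension $V_n$ can contain a set of mass about $\Psi(V_n/n)$ which avoids all uncensored observations.
- A spline can be forced to overshoot at $N$ places where there are no uncensored observations. Their total mass is about $\psi(N/n)$, and the penalty permits a squared height of order $1/(\lambda_nN^{1/\gamma})$.

## 4 Main results

In the three theorems $F$ and $G$ are fixed, and (1) and (3) are assumed.

### 4.1 Local averaging estimates

**Theorem 1** *For the nearest neighbor estimate the following are equivalent.*

*(i) $m_{n,1}$ is consistent for every distribution in $\mathcal P$ under which $|X-x|$ has no atoms for any $x$.*

*(ii) $m_{n,1}$ is consistent when $X$ is uniform on $[0,1]^d$ and independent of $Y$.*

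*(iii) $\rho_{n,1}(\tau_n)\to0$ in probability.*

*For kernel and cubic partitioning estimates, (ii) implies (iii).*

### 4.2 Least squares estimates

**Theorem 2** *The estimate $m_{n,2}$ is consistent for all distributions in $\mathcal P$ and all classes admissible for $(V_n)$ if and only if $\rho_{n,2}(\tau_n)\to0$ in probability. If this condition fails, there are a distribution in $\mathcal P$ and admissible classes for which every choice of minimizers is inconsistent.*

### 4.3 Smoothing spline estimates

**Theorem 3** *Let $k\ge2$. The estimate $m_{n,3}$ is consistent for all distributions in $\mathcal P$ if and only if for every $\eta>0$ there is an $\epsilon>0$ with*
$$\limsup_{n\to\infty}\mathbf P\{\rho_{n,3}(\epsilon,\tau_n)>\eta\}\le\eta.\tag{6}$$
*In the remaining case $k=d=1$, the condition is sufficient.*

### 4.4 Consequences

**Corollary 1** *(a) If $Y$ is bounded, the three criteria hold for every $G$ satisfying (1).*

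*(b) Let $Y$ be unbounded with $\mathbf EY^2<\infty$, and let $k_n,V_n,\lambda_n$ satisfy (3). Let $\tau_n=\min\{T_n,b_n\}$ with deterministic $b_n\to\infty$, where $b_n=\infty$ is allowed. Then there is a continuous, everywhere positive $G$ for which all three criteria fail.*

So neither slower smoothing parameters nor an additional, slowly growing truncation level can remove the boundedness assumption. A data-dependent level can.

**Corollary 2** *Let $1\le a_n\to\infty$ so slowly that $a_n^2/n$, $a_n/k_n$, $a_n^5V_n/n$ and $a_n^3/(n\lambda_n^\gamma)$ tend to zero. Let $\tau_n$ be the minimum of $a_n$ and the $\lceil n/a_n\rceil$-th largest $Z_i$. Then the three criteria hold for all $F$ and $G$ satisfying (1).*

**Example.** Let $F(t)=e^{-t}$, $G(t)=e^{-\vartheta t}$ with $\vartheta\ge0$, and $\tau_n=T_n$. Under (3), the criteria read as follows.

| Estimate | Censoring | Exact condition |
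|---|---|---|
| nearest neighbor | $\vartheta<1$ | none |
| | $\vartheta=1$ | $k_n/(\log\log n)^3\to\infty$ |
| | $\vartheta>1$ | $k_n/\{(\log n)^{\vartheta-1}(\log\log n)^{\vartheta+1}\}\to\infty$ |
| least squares | $\vartheta=0$ | $V_n(\log n)^2(\log\log n)/n\to0$ |
| | $\vartheta>0$ | $V_n(\log n)^{2+2\vartheta}/n\to0$ |
| spline, $k\ge2$ | $\vartheta\ge0$ | $\liminf n\lambda_n^\gamma/(\log n)^{2+2\vartheta-2\gamma}>0$ |

To see this, note that $T_n/\log n\to1/(1+\vartheta)$ in probability and that $\psi(x)\asymp x^{1/(1+\vartheta)}$ near zero. Take $t\asymp\log n$.

For $\vartheta<1$ we have $\rho_{n,1}(t)=O(1/k_n)$. For $\vartheta\ge1$, split the expectation at the root $y\asymp\log(k_nt)$ of $ye^{\vartheta y}=k_nt$. This gives $\rho_{n,1}(t)\asymp y^3/k_n$ if $\vartheta=1$, and $\rho_{n,1}(t)\asymp(t^{\vartheta-1}y^{\vartheta+1}/k_n)^{1/\vartheta}$ if $\vartheta>1$.

Next, $\Psi(v)=v\log(e/v)$ for $\vartheta=0$ and $v\le1$, while $\Psi\asymp\psi$ for $\vartheta>0$. Finally, by (4) the supremum in $\rho_{n,3}$ is attained at $N=\max\{1,(\epsilon/(\lambda_nt^2))^\gamma\}$, and $t^2\psi(1/n)\to0$.

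## 5 Proofs

The letter $c$ denotes positive constants. For $\eta\in(0,1)$ put
$$t_n=t_n(\eta)=\sup\{t:\mathbf P\{\tau_n\ge t\}\ge\eta\}.$$
Then $\mathbf P\{\tau_n\ge t_n\}\ge\eta\ge\mathbf P\{\tau_n>t_n\}$, and $t_n$ is the same for all distributions in $\mathcal P$. Monotonicity in $t$ gives the following reformulations.

- If the criterion for $j\in\{1,2\}$ holds, then $\rho_{n,j}(t_n)\to0$ for each $\eta$. If it fails, there is an $\eta$ with $\rho_{n,j}(t_n)>\eta$ infinitely often.
- If the criterion for $j=3$ holds, then $\lim_{\epsilon\to0}\limsup_n\rho_{n,3}(\epsilon,t_n)=0$ for each $\eta$. If it fails, there is an $\eta$ such that, for every $\epsilon$, $\rho_{n,3}(\epsilon,t_n)>\eta$ infinitely often.

**Lemma 1** *(a) $\sum_i|w_i-w_i^0|(1+Y_i^2)\to0$ a.s.*

*(b) The smallest $\Gamma_n\ge1$ such that $w_i^0/\Gamma_n\le w_i\le\Gamma_nw_i^0$ for all $i$ is bounded in probability.*

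**Proof.** (a) Let $y_0=q(u)$, so that $\mathbf P\{Z\ge y_0\}>0$ and $F(y_0)\le u$. By A1, the sum over $Y_i\le y_0$ tends to zero. By A1 and the strong law, the remaining sum has upper limit at most $2\mathbf E(1+Y^2)I_{[Y>y_0]}$. Let $u\to0$.

(b) This is known (cf. Zhou 1991). It follows from A2 and the identity
$$\frac{G(t)}{G_n(t-)}=\frac{H(t)}{H_n(t)}\cdot\frac{F_n(t-)}{F(t-)}.\qquad\square$$

In particular, $\sum_iw_i\zeta_i\to\mathbf E\zeta_1$ a.s. whenever the $(\zeta_i,Y_i)$ are i.i.d., independent of the $C_i$, and $|\zeta_i|\le c(1+Y_i^2)$. We also use $w_i\ge\delta_i/n$ and $\sum_iw_i\le1$.

### 5.1 Proof of Theorem 1

Put $S=\delta Y/G(Y)$. Then $\mathbf E\{S|X,Y\}=Y$ and $\rho_{n,1}(t)=\mathbf E\min\{S,k_nt\}^2/k_n$. The minimum in the definition of $\rho_{n,1}(t)$ is at most the geometric mean $tY$. It is clear that (i) implies (ii).

*(iii) implies (i).* Fix $\eta$ and $y_0=q(u)$, and put $e(u)=\mathbf EY^2I_{[Y>y_0]}$. Write $\tilde m_{n,1}=m_n'+m_n''$, where $m_n'$ collects the terms with $Y_i\le y_0$. Then
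$$\|m_{n,1}-m\|\le\|m_n'-m\|+\|(m-\tau_n)_+\|+\|\min\{m_n'',\tau_n\}\|.$$
The middle term is $o_P(1)$. By A1, $m_n'$ differs uniformly by $o(1)$ from the nearest neighbor estimate for the bounded response $SI_{[Y\le y_0]}$. So A3 gives $\|m_n'-m\|^2\le e(u)+o_P(1)$.

Let $S_i''=\min\{S_i,k_nt_n\}I_{[Y_i>y_0]}$. If $\tau_n\le t_n$, then $\min\{m_n'',\tau_n\}\le\Gamma_n\sum_iW_{n,i}S_i''$. Condition on the covariates and separate the squared mean from the variance. By Jensen's inequality and A3,
$$\mathbf E\Big\|\sum_iW_{n,i}S_i''\Big\|^2\le c_d\,\big(e(u)+\rho_{n,1}(t_n)\big).$$
Let $n\to\infty$, then $u\to0$, then $\eta\to0$.

*(ii) implies (iii).* Let $X$ be uniform and independent of $Y$, and put $r_n=(k_n/n)^{1/d}$. For every $\eta>0$ there is a $c_0\in(0,1)$ such that, for large $n$, the set
$$A_i=\{x:|x-X_i|\le r_n,\ W_{n,i}(x)\ge c_0/k_n\}$$
satisfies
$$\mathbf P\{\mu(A_i)<c_0k_n/n\}\le\eta/16.\tag{7}$$
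We check this for the three kinds of weights.

- *Nearest neighbors.* For small $c$, the ball of radius $2cr_n$ about $X_i$ contains at most $k_n$ sample points with probability tending to one. Then $W_{n,i}=1/k_n$ on the concentric ball of radius $cr_n$.
- *Kernels.* For $|x-X_i|\le rh_n$, the numerator of $W_{n,i}(x)$ is at least $b$. The denominator is at most $\sum_lK^*((X_i-X_l)/h_n)$, whose mean is $O(k_n)$.
- *Partitions.* With probability tending to one, the cell of $X_i$ lies in $[0,1]^d$ and contains at most $2k_n$ points.

Suppose (iii) fails, and pass to a subsequence with $\rho_{n,1}(t_n)>\eta$. By dominated convergence $\rho_{n,1}(t)\to0$ for fixed $t$, so $t_n\to\infty$. Choose $\beta\ge1$ with $\mathbf P\{\Gamma_n>\beta\}\le\eta/8$ for all $n$, and let $B=2\beta\,\mathbf EY/c_0$.

Call $i$ *large* if $S_i>Bk_n$ and $Y_i\le t_n$. Put
$$s_i=\min\{t_n,S_i/k_n\},\qquad D_n=\frac{k_n}n\sum_{i\text{ large}}s_i^2 .$$
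Then
$$\mathbf ED_n\ge\rho_{n,1}(t_n)-\mathbf EY^2I_{[Y>t_n]}-\mathbf E\,S\min\{S/k_n,B\}\ge\eta-o(1).$$
Since $\eta\le\mathbf P\{T_n\ge t_n\}\le n\mathbf P\{Y\ge t_n\}G(t_n)$, each summand of $D_n$ is at most
$$\frac{t_nS_i}n\le\frac{t_n^2}{nG(t_n)}\le\frac{t_n^2\,\mathbf P\{Y\ge t_n\}}\eta\to0 .$$
By Chebyshev's inequality, $\mathbf P\{D_n\ge\eta/4\}\to1$.

The expected number of large indices is at most $n\mathbf P\{S>Bk_n\}=o(n/k_n)$. Call a large $i$ *good* if $\mu(A_i)\ge c_0k_n/n$ and no other large index has its covariate within $2r_n$ of $X_i$. The covariates are independent of the $(Y_l,C_l)$. Given the latter, a large index therefore fails to be good with probability at most $\eta/16+o_P(1)$, by (7). By Markov's inequality, the good indices contribute at least half of $D_n$, except with probability $\eta/8+o(1)$.

Hence, for large $n$, with probability at least $\eta/2$ we have $\tau_n\ge t_n\ge B$ and $\Gamma_n\le\beta$, and the good indices contribute at least $\eta/8$ to $D_n$. Their sets $A_i$ are disjoint. On $A_i$ we have $m_{n,1}\ge c_0s_i/\beta\ge2\mathbf EY$, while $m\equiv\mathbf EY$. Thus $\|m_{n,1}-m\|^2\ge(c_0/2\beta)^2c_0\eta/8$, and (ii) fails. $\square$

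### 5.2 Sufficiency in Theorems 2 and 3

**Lemma 2** *Fix $B,K>0$. Let $\mathcal G_n$ be either $\mathcal F_n$ or $\{f:J(f)\le K/\lambda_n\}$. Then*
$$\sup_{f\in\mathcal G_n}\Big|\sum_iw_i\big([f(X_i)]_B-[Y_i]_B\big)^2-\mathbf E\big([f(X)]_B-[Y]_B\big)^2\Big|\to0$$
*in probability, even if the distribution in $\mathcal P$ changes with $n$.*

**Proof.** The weights depend only on the $(Y_i,C_i)$, whose distribution is fixed. By Lemma 1(a) we may replace $w_i$ by $w_i^0$. Next replace $1/G$ by $\min\{1/G,L\}$. The mean effect on the sum, and the effect on its expectation, are uniformly at most $B^2\mathbf E(1-LG(Y))_+$. This is small for large $L$.

The summands are now bounded and Lipschitz in $[f(X_i)]_B$. By A4 it suffices that, at each fixed radius, the logarithm of the empirical $L_1$ covering number of $\{[f]_B:f\in\mathcal G_n\}$ is $o(n)$, uniformly in the sample. For $\mathcal F_n$ it is $O(V_n)$. In the second case write $f=p+f^0$ as in A5. The functions $f^0$ have a supremum norm net of logarithmic size $O(\lambda_n^{-\gamma})=o(n)$. For each element $g$ of this net, the functions $[p+g]_B$ form a class of bounded VC dimension. $\square$

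The next lemma bounds the mass of sets which receive little weight. Put $\mu_n^0(A)=\sum_iw_i^0I_A(X_i)$.

**Lemma 3** *For a class $\mathcal A$ of sets let $\Delta=\sup_{A\in\mathcal A}(\mu(A)-2\mu_n^0(A))_+$. Let $V\ge1$.*

*(a) If $\log|\mathcal A|\le V$, then $\mathbf E\Delta\le5\psi(V/n)$.*

*(b) If $\mathcal A$ has VC dimension at most $V$, then $\mathbf E\Delta\le c\,\Psi(V/n)$ with an absolute constant $c$.*

**Proof.** Let $v=V/n$ and $u_l=\psi(2^lv)$. We may assume $u_0<1$. Let $L$ be the first index with $u_L=1$. Put $\omega_l=1/\pi(u_l)$ for $l<L$, and $\omega_L=0$. From $\varphi(u)\le u\pi(u)$ we get
$$\omega_l\le\psi(2^lv)/(2^lv).\tag{8}$$
Put $\omega(s)=1/\pi(\max\{s,u_0\})$ and $\zeta_A=\delta\,\omega(U)I_A(X)$, and let $\bar\zeta_A$ be the sample mean of $\zeta_A$. Then $\mu(A)\le u_0+\mathbf E\zeta_A$ and $\bar\zeta_A\le\mu_n^0(A)$. Hence
$$\Delta\le\psi(v)+\sup_A(\mathbf E\zeta_A-2\bar\zeta_A)_+ .\tag{9}$$

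(a) We have $0\le\zeta_A\le\omega_0$, and $e^{-x}\le1-x/2$ on $[0,1]$. Therefore
$$\mathbf E\exp\{n(\mathbf E\zeta_A-2\bar\zeta_A)/(2\omega_0)\}\le1.$$
So the supremum in (9) has mean at most $(2\omega_0/n)\log(1+|\mathcal A|)$, which is at most $4\psi(v)$ by (8).

(b) Consider the events $\{X\in A,\ U\in I,\ \delta=1\}$, where $A\in\mathcal A$ and $I$ is an initial subinterval of $(0,u_l]$, possibly empty. Let $\Delta_l$ be the supremum over these events of the probability minus twice the relative frequency.

We bound $\mathbf E\Delta_l$ by symmetrization with an offset (cf. Liang, Rakhlin and Sridharan 2015). Let $b_i$ and $b_i'$ be the indicators of such an event in the sample and in an independent second sample, and let $\sigma_i$ be random signs. Then
$$n\mathbf E\Delta_l\le\mathbf E\sup\sum_i\Big(\tfrac32\sigma_i(b_i'-b_i)-\tfrac12(b_i+b_i')\Big).$$
For fixed indicators, the exponential of one third of this sum has mean at most one. Hence $n\mathbf E\Delta_l\le3\,\mathbf E\log\mathcal S$, where $\mathcal S$ is the number of traces of the events on the double sample.

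Let $M$ be the number of uncensored points with $U\le u_l$ in the double sample. Then $\mathbf EM\le2^{l+1}V$. With $z=2^{-l}$, Sauer's lemma gives
$$\mathcal S\le(M+1)\sum_{i\le V}\binom Mi\le z^{-V-1}(1+z)^{2M}.$$
It follows that $\mathbf E\Delta_l\le c(l+1)v$.

For $\omega_l\le y<\omega_{l-1}$, the set $\{\omega>y\}$ is an initial subinterval of $(0,u_l]$. Integrating over $y$, we see that the supremum in (9) is at most $\sum_{l=1}^L(\omega_{l-1}-\omega_l)\Delta_l$. Summation by parts bounds its mean by $2cv\sum_{l<L}\omega_l$. Now apply (8) and (5). $\square$

Fix a distribution in $\mathcal P$ and write $f_n=\tilde m_{n,j}$. For $j=2$, read all penalty terms as zero. We proceed in three steps.

*Step 1: the bounded part.* Let $\sigma^2=\mathbf E|Y-m(X)|^2$. Approximate $m$ in $L_2(\mu)$ by a smooth, compactly supported $g$ with $0\le g\le T_F$. Compare $f_n$ with $g$ if $j=3$, and with the approximations of $g$ from (2) if $j=2$. By Lemma 1,
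$$R_n(f_n)+\lambda_nJ(f_n)\le\sigma^2+o_P(1).$$
Let $m_B(x)=\mathbf E\{[Y]_B|X=x\}$ and $\sigma_B^2=\mathbf E|[Y]_B-m_B(X)|^2$. For $y\ge0$,
$$(f-y)^2\ge([f]_B-[y]_B)^2+((f-B)_+-(y-B)_+)^2 .$$
Together with Lemma 2 this gives
$$\|[f_n]_B-m_B\|^2+\sum_iw_i\big((f_n(X_i)-B)_+-(Y_i-B)_+\big)^2+\lambda_nJ(f_n)\le\sigma^2-\sigma_B^2+o_P(1).$$
As $B\to\infty$, $\sigma_B\to\sigma$ and $\|m_B-m\|\to0$. Hence $\lambda_nJ(f_n)=o_P(1)$, and there are numbers $e_B\to0$ such that
$$\|[f_n]_{2B}-m\|^2+\sum_iw_i(f_n(X_i)-B)_+^2\le e_B+o_P(1).\tag{10}$$

*Step 2: the norm of the spline.* Let $j=3$ and write $f_n=p_n+f_n^0$ as in A5. Polynomials which vanish $\mu$-a.e. also vanish a.s. at every $X_i$. So we may take $p_n$ in a fixed linear complement of the space of these polynomials.

Since $\mathbf P\{\delta=1|X\}>0$ a.s., the quadratic form $n^{-1}\sum_i\delta_ip(X_i)^2$ converges on this complement to a positive definite form. Moreover,
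$$n^{-1}\sum_i\delta_if_n(X_i)^2\le\sum_iw_if_n(X_i)^2=O_P(1).$$
Thus $\|p_n\|_*=O_P(1+\|f_n^0\|_*)$, and $\lambda_n\|f_n\|_*^2=o_P(1)$ by Step 1.

*Step 3: the large values.* Fix $\eta$ and $\epsilon$, and put $R=(\epsilon/\lambda_n)^{1/2}$. Let $\mathcal H_n=\mathcal F_n$ if $j=2$, and $\mathcal H_n=\{f:\|f\|_*\le R\}$ if $j=3$. Then $\mathbf P\{f_n\in\mathcal H_n\}\to1$. For $t>0$ define
$$\Delta_n(t)=\sup_{f\in\mathcal H_n}\big(\mu\{f\ge t\}-2\mu_n^0\{f\ge t/2\}\big)_+,\qquad E_n=\int_0^{t_n}2t\,\Delta_n(t)\,dt .$$

Let $j=2$. For fixed $t$, the sets $\{f\ge t\}$ have VC dimension at most $V_n$. Lemma 3(b) gives $\mathbf EE_n\le c\rho_{n,2}(t_n)$.

Let $j=3$. Then $\Delta_n(t)=0$ for $t>R$. For $t\le R$, take a supremum norm net of $\mathcal H_n$ of radius $t/4$. If $g$ is an element of the net within $t/4$ of $f$, then
$$\{f\ge t\}\subset\{g\ge3t/4\}\subset\{f\ge t/2\}.$$
By A5, Lemma 3(a) and (4), $\mathbf E\Delta_n(t)\le c\,\psi((R/t)^{2\gamma}/n)$. Put $s=\min\{t_n,R\}$ and $N=(R/s)^{2\gamma}$. Using (4) again,
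$$\mathbf EE_n\le c\,\psi(N/n)\int_0^s2t(s/t)^{2\gamma}dt=\frac{c\,s^2\psi(N/n)}{1-\gamma}\le\frac{c\,\rho_{n,3}(\epsilon,t_n)}{1-\gamma}.$$

In both cases, on the event $\{\tau_n\le t_n,\ f_n\in\mathcal H_n\}$,
$$\|(m_{n,j}-2B)_+\|^2\le\int_0^{t_n}2(t-2B)_+\,\mu\{f_n\ge t\}\,dt\le8\Gamma_n\sum_iw_i(f_n(X_i)-B)_+^2+E_n .$$
Furthermore,
$$\|m_{n,j}-m\|\le\|[f_n]_{2B}-m\|+\|(m-\tau_n)_+\|+\|(m_{n,j}-2B)_+\| .$$
Use (10) and Lemma 1(b). Let $n\to\infty$, then $B\to\infty$ and $\epsilon\to0$, and finally $\eta\to0$. $\square$

### 5.3 Necessity in Theorem 2

Without censoring $\Psi(v)=v\log(e/v)$, and the logarithm is the familiar coupon collector effect (see, e.g., Auer and Ortner 2007). To reach $\Psi$ in general, we link the quantile levels of $Y$ by trees.

Pass to a subsequence with $t_n^2\Psi(V_n/n)>\eta$. Let $U'$ be uniform on $[0,1)$ and independent of $U$. Let $X$ be the image of $(U,U')$ under a Borel injection into $[0,1]^d$. This distribution does not depend on $n$, and $m(X)=Y$. We describe sets of covariates in the coordinates $(U,U')$.

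Put $M=\lfloor V_n/3\rfloor$, which we may assume positive. Put $x_l=2^l\eta M/(8n)$ for $l\ge0$, and $x_{-1}=0$. The *cells* of level $l$ are
$$\Big\{\psi(x_{l-1})<U\le\psi(x_l),\quad\frac{i-1}{2^lM}\le U'<\frac i{2^lM}\Big\},\qquad i=1,\dots,2^lM .$$
We stop at the first level with $\psi(x_l)=1$. The cells are disjoint, and inclusion of their $U'$-intervals arranges them in $M$ binary trees.

A *branch* is the union of the cells on a path from a root to a leaf. Each branch has mass
$$\frac1M\sum_l2^{-l}\big(\psi(x_l)-\psi(x_{l-1})\big)=\frac1{2M}\sum_{l\ge0}2^{-l}\psi(x_l).$$
Let $\mathcal A_n$ consist of all unions of $\lceil M/2\rceil$ branches from different trees. By (4), (5) and $M\ge V_n/6$,
$$\frac\eta{192}\Psi(V_n/n)\le\mu(A)\le\Psi(V_n/n)\qquad(A\in\mathcal A_n).\tag{11}$$
If two points lie on a common branch, then every branch through the deeper one contains the other. Hence a set shattered by $\mathcal A_n$ has at most one point in each tree, and $\mathcal A_n$ has VC dimension at most $M$.

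Choose functions $g_1,g_2,\dots$ which approximate every $g$ in (2) arbitrarily well. We can arrange that each $g_i$ takes finitely many values, all in $[0,T_F]$ and none an atom of $Y$. Let
$$\mathcal F_n=\{g_1,\dots,g_M\}\cup\{m+t_nI_A:A\in\mathcal A_n\}.$$
The dimension of $\mathcal F_n$ is at most $2M+1\le V_n$, so these classes are admissible.

Call a cell *occupied* if it contains an uncensored observation. A given observation occupies a given cell with probability at most $\eta/(8n)$. So $r$ given cells are all occupied with probability at most $(\eta/8)^r$.

We now use a counting argument of Peierls type. If every branch of a tree meets an occupied cell, then the first occupied cells on the branches are the leaves of a full binary subtree. There are at most $4^{r-1}$ such subtrees with $r$ leaves. Thus a tree has no unoccupied branch with probability at most
$$\sum_{r\ge1}4^{r-1}(\eta/8)^r\le\eta/4 .$$
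By Markov's inequality, with probability at least $1-\eta/2$ some $A\in\mathcal A_n$ contains no uncensored observation. In that case the minimum of $R_n$ over $\mathcal F_n$ is zero. Almost surely, all $R_n(g_i)$ are positive as soon as one observation is uncensored.

So, with probability at least $\eta/2-o(1)$, we have $\tau_n\ge t_n$ and every minimizer is of the form $m+t_nI_A$. Then (11) gives
$$\|m_{n,2}-m\|\ge t_n\mu(A)^{1/2}-\|mI_A\|\ge\eta/\sqrt{192}-o(1).\qquad\square$$

### 5.4 Necessity in Theorem 3

Equip $\mathcal P$ with the total variation distance. The next lemma shows that every distribution can be perturbed slightly so that the spline overshoots. It is essential that $\theta$ does not depend on the size of the perturbation.

**Lemma 4** *Let $k\ge2$ and $\eta\in(0,1)$. There is a $\theta\in(0,1)$ such that for every $P\in\mathcal P$ and $r\in(0,1)$ there is an $\epsilon>0$ with the following property. Suppose that, along a subsequence, $N_n\ge1$, $N_n/n\to0$ and $\lambda_nN_n^{1/\gamma}\to0$. Then for large $n$ in this subsequence there are $P_n\in\mathcal P$ at distance less than $r$ from $P$, with covariate distributions $\mu^{(n)}$, such that*
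$$\mu^{(n)}\Big\{\tilde m_{n,3}\ge\big(\epsilon/(\lambda_nN_n^{1/\gamma})\big)^{1/2}\Big\}\ge\theta\,\psi(N_n/n)$$
*with probability at least $1-\eta-o(1)$ when the data come from $P_n$.*

**Proof.** Write $f_n=\tilde m_{n,3}$. The constants $\alpha,\kappa\in(0,1)$ are chosen in Step 4. They and $c_1,c_2,c_3$ depend only on $F$, $k$ and $d$. Put $\theta=\alpha\eta/2$ and $s=r/4$.

*Step 1: the distributions.* Let $(X,Y)$ have distribution $P$. Choose a closed cube $Q\subset(0,1)^d$, of side $4\ell_0>0$, with $\mu(Q)<s$. Put $X^0=X$ if $X\notin Q$, and $X^0=0$ otherwise. Let $m^0$ be the regression function of $Y$ on $X^0$.

Let $\iota\in\{0,1\}$ be a random label. Given $(X,U)$, it equals $1$ with probability $2/3$ if $Y>\mathbf EY$, and with probability $1/3$ otherwise. Then
$$0<a:=\mathbf E\{Y|\iota=0\}<b:=\mathbf E\{Y|\iota=1\}.$$

Put $M=\lceil N_n^{1/d}\rceil$ and $\ell=\ell_0/M$, and divide $Q$ into $M^d$ cubic cells of side $4\ell$. Define $h=h(n)>0$ by
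$$\lambda_nM^d\ell^{d-2k}h^{-2}=\alpha s.\tag{12}$$
Then
$$h^2\le4^k\ell_0^{d-2k}\lambda_nN_n^{1/\gamma}/(\alpha s)\to0,\tag{13}$$
so we may assume $h<\kappa$.

A *line* $L$ consists of a cell center $x_0$ and a point $z\in[-1,1]^{d-1}$. Its points are $x_L(t)=x_0+\ell\cdot(t,z)$, $-2\le t\le2$. Fix distinct numbers $y_1,\dots,y_k\in(-2,-1)$. Independently of each other and of everything else, draw a uniformly distributed line $L$, a uniform element $\Theta$ of $\{0,y_1,\dots,y_k\}$, and $\xi\in\{0,1\}$ with $\mathbf P\{\xi=1\}=s$. With $u_n=\psi(2\theta M^d/n)\to0$, define
$$X'=\begin{cases}X^0,&\xi=0,\\x_L(\Theta),&\xi=1,\ \iota=0,\\x_L(h),&\xi=1,\ \iota=1,\end{cases}\qquad X^{(n)}=\begin{cases}x_L(\kappa),&U\le u_n,\\X',&U>u_n.\end{cases}$$
Let $P_n$ be the distribution of $(X^{(n)},Y)$. Its distance from $P$ is at most $2s+u_n$, which is less than $r$ for large $n$.

Let $\mu'$ be the distribution of $X'$, and $m'$ the regression function of $Y$ on $X'$. In the three cases above, $m'(X')$ equals $m^0(X^0)$, $a$ and $b$. In particular, $\sigma'^2=\mathbf E|Y-m'(X')|^2$ does not depend on $n$.

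*Step 2: a comparison function.* Since $Q$ is closed and $X^0\notin Q$, there is a smooth, compactly supported $g_0$ with $g_0=a$ on $Q$ and $\mathbf E|g_0(X^0)-m^0(X^0)|^2\le\alpha s$. Fix a smooth $\chi$ with compact support in $(-1,2)\times(-2,2)^{d-1}$ such that $\chi(t,z)=t$ on $[0,1]\times[-1,1]^{d-1}$.

Call a cell *occupied* if it contains an uncensored observation with $U_i\le u_n$. The expected fraction of occupied cells is at most $n\varphi(u_n)/M^d\le\alpha\eta$. Put
$$g(x)=g_0(x)+\frac{b-a}h\sum_{x_0}\chi\Big(\frac{x-x_0}\ell\Big),$$
where the sum is over the centers of the unoccupied cells. By (12), $\lambda_nJ(g)\le(b-a)^2J(\chi)\,\alpha s+o(1)$.

Let $\bar g_i$ equal $g_0(X_i^0)$, $a$ or $b$ in the three cases defining $X_i'$. At an uncensored observation we have $g(X_i^{(n)})=\bar g_i$, unless $U_i\le u_n$, or $\xi_i=1$ and the cell of $L_i$ is occupied. In these exceptional cases $g(X_i^{(n)})=a$. Hence
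$$R_n(g)\le\sum_iw_i(\bar g_i-Y_i)^2+\sum_iw_i(a-Y_i)^2I_{[U_i\le u_n]}+\sum_iw_i\xi_i(a-Y_i)^2I_{[U_i>u_n,\ \text{cell of }L_i\text{ occupied}]}.$$
By Lemma 1, the first sum is at most $\sigma'^2+\alpha s+o_P(1)$ and the second is $o_P(1)$.

For the third sum, condition on all $(U_i,C_i,\xi_i)$ and on those $L_i$ with $U_i\le u_n$. The remaining lines are still uniform. So the conditional mean is at most the fraction of occupied cells times $\sum_iw_i\xi_i(a-Y_i)^2$, and the latter sum tends to $s\,\mathbf E(Y-a)^2$. By Markov's inequality, the third sum exceeds $2\alpha s\,\mathbf E(Y-a)^2$ with probability at most $\eta+o(1)$.

Since $f_n$ is a minimizer, with probability at least $1-\eta-o(1)$,
$$R_n(f_n)+\lambda_nJ(f_n)\le\sigma'^2+c_1\alpha s.\tag{14}$$

*Step 3: the spline fits the perturbation.* Fix $B>2b$ with $\mathbf EY^2I_{[Y>B]}\le\alpha s$. For every $f$,
$$\sigma'^2+\int([f]_B-m')^2d\mu'=\mathbf E([f(X')]_B-Y)^2\le\mathbf E([f(X^{(n)})]_B-[Y]_B)^2+B^2u_n+\alpha s .$$
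On the event (14), $\lambda_nJ(f_n)$ is bounded, so Lemma 2 applies. For $f=f_n$ it bounds the expectation on the right by $R_n(f_n)+o_P(1)$. Thus, with probability at least $1-\eta-o(1)$,
$$\int([f_n]_B-m')^2d\mu'+\lambda_nJ(f_n)\le c_2\alpha s,\tag{15}$$
where $c_2=c_1+2$ depends neither on $\alpha$ nor on $\kappa$.

*Step 4: the overshoot.* Assume (15), and put $v_L(t)=f_n(x_L(t))$. Let $\beta=\min\{a,b-a\}/4$, and choose $\alpha$ so small that $3(k+1)c_2\alpha\le\beta^2/4$.

Under $\mu'$, each of the positions $0,h,y_1,\dots,y_k$ on a uniform line has probability at least $s/(3(k+1))$. By (15) and Markov's inequality, at least three quarters of the lines satisfy
$$|v_L(h)-b|\le\beta,\qquad|v_L(t)-a|\le\beta\quad(t=0,y_1,\dots,y_k).\tag{16}$$
We could drop the truncation here because $0<a-\beta$ and $b+\beta<B$.

By Fubini's theorem, (15) and (12), the average over $L$ of $\int_{-2}^2|v_L^{(k)}|^2dt$ is at most
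$$M^{-d}\ell^{2k-d}J(f_n)\le c_2h^{-2}.$$
So at least half of the lines satisfy both (16) and $\int_{-2}^2|v_L^{(k)}|^2dt\le4c_2h^{-2}$. For such a line, the last statement in A5 gives
$$\|v_L''\|_{L_2(-2,2)}\le c_3/h,$$
with $c_3$ independent of $\kappa$. Choose $\kappa$ with $c_3\sqrt\kappa\le(b-a)/4$.

By (16), $v_L'\ge(b-a)/(2h)$ at some point of $(0,h)$. The Cauchy–Schwarz inequality then gives $v_L'\ge(b-a)/(4h)$ on all of $[0,\kappa]$. Since $v_L(0)>0$, we get $v_L(\kappa)\ge\kappa(b-a)/(4h)$. Consequently, by (4),
$$\mu^{(n)}\{f_n\ge\kappa(b-a)/(4h)\}\ge u_n/2\ge\theta\,\psi(N_n/n).$$
By (13), the lemma holds with $\epsilon=4^{-k-2}\kappa^2(b-a)^2\alpha s\,\ell_0^{2k-d}$. $\square$

**Proof of necessity.** We obtain a single distribution by a category argument, as in the principle of uniform boundedness. Suppose that the criterion fails. Take $\eta$ such that, for every $\epsilon$, $\rho_{n,3}(\epsilon,t_n)>\eta$ infinitely often. Take $\theta$ from Lemma 4 for $\eta/2$. For $l\in\mathbb N$ define
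$$\Phi_{n,l}(P)=\mathbf E_P\min\Big\{1,\int(m_{n,3}-l)_+^2\,d\mu_P\Big\},\qquad\mathcal P_l=\Big\{P\in\mathcal P:\sup_{n\ge l}\Phi_{n,l}(P)\le\theta\eta^2/8\Big\}.$$
For fixed data the function $m_{n,3}$ is bounded. Hence $\Phi_{n,l}$ is continuous in total variation, and $\mathcal P_l$ is closed.

If the estimate is consistent for $P$, then $P\in\mathcal P_l$ for large $l$, because
$$\|(m_{n,3}-l)_+\|\le\|m_{n,3}-m\|+\|(m-l)_+\|.$$
The space $\mathcal P$ is complete. By Baire's theorem it suffices to show that no $\mathcal P_l$ contains a ball.

Given a ball with center $P$ and radius $r<1$, take $\epsilon$ from Lemma 4. For infinitely many $n$ there is an $N_n\ge1$ with
$$\psi(N_n/n)\,s_n^2>\eta,\qquad\text{where }s_n^2=\min\{t_n^2,\ \epsilon/(\lambda_nN_n^{1/\gamma})\}.$$
Since $\psi\le1$, we have $N_n\le(\epsilon/(\eta\lambda_n))^\gamma=o(n)$. It follows that $\psi(N_n/n)\to0$, $s_n\to\infty$ and $\lambda_nN_n^{1/\gamma}\to0$.

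Lemma 4 therefore provides distributions $P_n$ in the ball. Under $P_n$, its conclusion holds together with $\tau_n\ge t_n$ with probability at least $\eta/2-o(1)$. On this event,
$$\int(m_{n,3}-l)_+^2\,d\mu^{(n)}\ge\theta\,\psi(N_n/n)(s_n-l)_+^2\ge\theta\eta/2$$
for large $n$. Thus $P_n\notin\mathcal P_l$ for large $n$. $\square$

The proof shows more: if the criterion fails and $k\ge2$, the spline is consistent only on a set of first category in $\mathcal P$.

### 5.5 Proofs of the corollaries

**Proof of Corollary 1.** (a) We have $\tau_n\le T_F<\infty$. Dominated convergence gives $\rho_{n,1}(T_F)\to0$ and $\rho_{n,2}(T_F)\to0$. Splitting the supremum at $N=\lambda_n^{-\gamma}$ gives
$$\rho_{n,3}(\epsilon,T_F)\le T_F^2\,\psi\big(1/(n\lambda_n^\gamma)\big)+\epsilon=\epsilon+o(1).$$

(b) We construct $G$ in stages $l=1,2,\dots$, starting from $G(0)=1$. Suppose $G$ is defined and positive on $[0,s]$. Choose $t>s+1$ such that $p=\mathbf P\{s+1\le Y\le t\}$ satisfies $pt\ge1$, and put $N=1/\mathbf P\{Y\ge t\}$.

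Next choose $n$, larger than at all earlier stages. Put $g=1/(k_nt)$ if $l$ is odd, and $g=N/n$ if $l$ is even. By (3), we can take $n$ so large that
$$N/n\le g\le G(s)/2,\qquad b_n\ge t,\qquad V_n\ge N,\qquad\lambda_nN^{1/\gamma}t^2\le1/l .$$
Let $G$ decrease linearly to $g$ on $[s,s+1]$, and let it equal $g$ on $[s+1,t]$. The next stage starts from $t$.

We have $\mathbf P\{Z\ge t\}=g/N\ge1/n$, so $\mathbf P\{\tau_n\ge t\}\ge1-1/e$. At odd stages, $\rho_{n,1}(t)\ge pt\ge1$. At even stages, $\varphi(p)\le pg\le N/n$, and so $\psi(N/n)\ge p$. This gives $\rho_{n,2}(t)\ge1$, and $\rho_{n,3}(\epsilon,t)\ge1$ for $\epsilon\ge1/l$. Hence all three criteria fail. $\square$

**Proof of Corollary 2.** For $t<T_F$ we have $\mathbf P\{Z\ge t\}>0$, so $\tau_n\to T_F$ a.s. By Corollary 1(a) we may assume $T_F=\infty$.

The empirical distribution function of the $Z_i$ has uniform error $O_P(n^{-1/2})$. Hence $G(\tau_n)\ge1/(2a_n)$ with probability tending to one. Let $e_n$ be the value of $\mathbf EY^2I_{[Y>t]}$ at $t=\tau_n$. Then $e_n\to0$ and $\tau_n^2F(\tau_n)\le e_n$. On the above event, (4) gives $\psi(x)\le F(\tau_n)+\min\{1,2a_nx\}$. We obtain
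$$\rho_{n,1}(\tau_n)\le e_n+\frac{2a_n\mathbf EY^2}{k_n},\qquad\rho_{n,2}(\tau_n)\le e_n+3\Big(\frac{a_n^5V_n}n\Big)^{1/2},\qquad\rho_{n,3}(1,\tau_n)\le e_n+\frac{2a_n^3}{n\lambda_n^\gamma}.$$
Here we used $\min\{1,x\}\le\sqrt x$ for the second bound, and $\min\{x,y\}\le x^{1-\gamma}y^\gamma$ for the third. $\square$

## A Known results used in the proofs

Let $F_n$ be the Kaplan–Meier estimate of $F$. Let $H(t)=\mathbf P\{Z\ge t\}$, and let $H_n(t)=F_n(t-)G_n(t-)$ be its empirical version. The value $C=\infty$ is covered by a monotone change of the time scale.

**A1** (Stute and Wang 1993). Under (1), $\sum_iw_ih(Z_i)\to\mathbf Eh(Y)$ a.s. whenever $\mathbf E|h(Y)|<\infty$. If $H(y_0)>0$, then $\sup_{t\le y_0}|G_n(t-)-G(t)|\to0$ a.s.

**A2** (Gill 1980; Wellner 1978). For $\beta\ge1$, with probability at least $1-1/\beta$ we have $G_n(t)\le\beta G(t)$ for all $t\le T_n$. The same holds for $F_n$ and $F$. Moreover, $\sup_{t\le T_n}H(t)/H_n(t)$ is bounded in probability.

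**A3** (Stone 1977; Györfi et al. 2002, Chapter 6). Suppose ties have probability zero. Nearest neighbor weights satisfy $\mathbf E\sum_iW_{n,i}(X)h(X_i)\le c_d\mathbf Eh(X)$ for all $h\ge0$. If $k_n\to\infty$ and $k_n/n\to0$, the nearest neighbor estimate from complete data is consistent for every square integrable response.

**A4** (Pollard 1984; Haussler 1992; see also Devroye, Györfi and Lugosi 1996). For a class of functions with values in $[0,B]$, the largest deviation of a sample mean from its expectation exceeds $t$ with probability at most $8\,\mathbf E\mathcal N(t/8)\exp(-nt^2/(128B^2))$. Here $\mathcal N$ is the empirical $L_1$ covering number. If the subgraphs have VC dimension at most $V$, $V\ge1$, then $\log\mathcal N(t)\le c(B,t)V$. Truncation does not increase this dimension, and a translate of a $p$-dimensional linear space has dimension at most $p+1$. A class of sets of VC dimension $V$ has at most $\sum_{i\le V}\binom Mi$ traces on $M$ points (Sauer's lemma). Consequently, the union of two such classes has dimension at most $2V+1$.

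**A5** (Sobolev and Poincaré inequalities; Birman and Solomyak 1967). Let $2k>d$, and let $\|\cdot\|_*$ be the norm of $H^k([0,1]^d)$, scaled so that it dominates the supremum norm. On the cube, each $f$ with $J(f)<\infty$ can be written as $p+f^0$, where $p$ is a polynomial of degree less than $k$ and $\|f^0\|_*^2\le cJ(f)$. For $0<t\le R$, the ball $\{\|f\|_*\le R\}$ has a supremum norm $t$-net of logarithmic size at most $c(R/t)^{2\gamma}$. On a bounded interval, $\sum_{i=1}^k|v(y_i)|+\|v^{(k)}\|_{L_2}$ is an equivalent norm on $H^k$ for any fixed distinct points $y_1,\dots,y_k$.
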